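\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}

\begin{document}
\title{An extremal types theorem for tame models\\ with varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study componentwise maxima of triangular arrays whose rows are i.i.d.\ samples from a parametric model in $\R^m$, with $d$ parameters that vary arbitrarily with the sample size. The model is assumed to be tame: it is the image of a density under a map, and both the unnormalised density and the map are definable in $\Rae$. This covers the usual continuous families, their finite mixtures and their truncations, but not unbounded lattice laws. We prove that a tame model has finitely many critical sample sizes, away from which every limit law with non-degenerate margins is max-stable. Up to type, such limit laws form a family with at most $d$ parameters. Up to type and power, those that are not max-stable lie in a family with at most $d-1$ parameters, so for $d=1$ there are finitely many of them. If the margins are continuous, the copula of the maximum is within $C/\Delta$ of an extreme-value copula, uniformly in the parameters, where $\Delta$ measures the logarithmic distance to the nearest critical size. None of these three bounds can be improved in general.
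\end{abstract}

\section{Introduction}
Let $F(x;\theta)$, $\theta\in\Theta$, be a family of distribution functions on $\R^m$, and consider the triangular array
\begin{equation}\label{array}
X_{nj}\sim F(x;\theta_n),\qquad j=1,\dots,k_n,\qquad k_n\to\infty,
\end{equation}
with independent entries in each row. A guiding example is the mixture $(1-\eps)F_1+\eps F_2$, in which a heavy-tailed impurity $F_2$ becomes rarer as the sample grows. We call a distribution function $H$ with non-degenerate margins a \emph{limit law of the model} if
\begin{equation}\label{lim}
\P\Bigl\{\max_{j\le k_n}X_{nj}\le s_nx+c_n\Bigr\}=F^{k_n}(s_nx+c_n;\theta_n)\longrightarrow H(x)
\end{equation}
weakly, for some $\theta_n\in\Theta$, $k_n\to\infty$, $s_n\in(0,\infty)^m$ and $c_n\in\R^m$. Operations on vectors and inequalities between them are componentwise. The laws $H(sx+c)$ with $s>0$ form the \emph{type} of $H$, and $H$ is \emph{max-stable} if all its powers $H^t$, $t>0$, are of one type.

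When $\theta_n$ is constant and $k_n=n$, every limit is max-stable. For $m=1$ this is the Fisher--Tippett--Gnedenko theorem. Panov and Morozova \cite{PM} showed how the picture changes for a Weibull law with a regularly varying impurity. If only the weight $\eps$ varies, they find a Gumbel regime, a Fr\'echet regime and a discontinuous law on the border between them. Further laws appear when a truncation level varies as well. They point out that no general description of the limits in \eqref{lim} is available.

Some restriction is needed for such a description, because any law $H$ on the line is the limit for the rows drawn from $H^{1/n}$. The question is therefore what one given model can produce. Is its phase diagram always finite, as in \cite{PM}? Do the new laws occur only on the borders between the phases? How many of them can there be?

Earlier work proceeds model by model, or gives sufficient conditions for convergence. H\"usler and Reiss \cite{HR} treated normal vectors with varying correlation; for extensions see \cite{Ha,EKS}. Arrays of discrete variables are studied in \cite{ACH,DEN}, and Freitas and H\"usler \cite{FH} give conditions for convergence to a smooth limit. Cao and Zhang \cite{CZ} and Hu et al.\ \cite{Hu} obtain products of max-stable laws, and left-truncated laws, from several sources each of which lies in a domain of attraction. For sums, phase transitions caused by a varying parameter were found by Chakrabarty and Samorodnitsky \cite{CS} and by Grabchak and Molchanov \cite{GM}.

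In Section~\ref{sec:tame} we answer the three questions for all tame models, in every dimension. Roughly, these are the models that can be written down with algebraic operations, $\exp$, $\log$ and finitely many latent variables. No domain of attraction is assumed, and the sequences $\theta_n,k_n$ are arbitrary. The main result is Theorem~\ref{thm1}. In Section~\ref{sec:cont} we give a non-asymptotic version for copulas, with a rate of optimal order (Theorem~\ref{thm2}). Section~\ref{sec:ex} returns to the mixtures of \cite{PM}.

The proofs, collected in the appendices, use o-minimal geometry. The main external tool is the theorem on limits of definable families, see van den Dries \cite{D05} and Lion and Speissegger \cite{LS}. It cannot be applied to $F$ itself, since the distribution functions of tame models need not be definable. We apply it instead to a representation of the model in which one latent coordinate measures the rank of an observation. In that representation a change of the sample size is a dilation of this coordinate.

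\section{Tame models}\label{sec:tame}
Throughout, \emph{definable} means definable, with real parameters, in the structure $\Rae$ \cite{DMM}. Definable sets are obtained from equations and inequalities built from polynomials, $\exp$ and analytic functions restricted to compact cubes, by finitely many Boolean operations and projections. A function is definable if its graph is; infinite values are handled by composing with $\arctan$. Examples are $\log x$, $(x,\alpha)\mapsto x^\alpha$, and compositions and inverses of definable functions. A definable set is a finite union of $C^1$ manifolds and so has a dimension. It is finite if and only if its dimension is at most $0$. We put $\dim\emptyset=-\infty$.

\begin{definition}
The model $F(x;\theta)$, $\theta\in\Theta$, is \emph{tame with $d$ parameters} if $\Theta$ is a definable set of dimension $d$, and $F(\cdot\,;\theta)$ is the distribution function of $X=\phi(\theta,U)$, where $U$ has the density $f(\theta,u)/Z(\theta)$ on some $\R^q$, and
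\[
f:\Theta\times\R^q\to[0,\infty),\qquad \phi:\Theta\times\R^q\to\R^m
\]
are definable. The constant $Z(\theta)=\int f(\theta,u)\,du\in(0,\infty)$ need not be definable.
\end{definition}

The Weibull, Pareto, lognormal, gamma and beta families are tame with all their parameters free, and so are the multivariate normal and Student families. Tameness is preserved by independent products, by definable transformations, and by conditioning on definable events of positive probability, in particular by truncation. It is also preserved by finite mixing with free weights: take the product of the components with a uniform variable, and let this variable select the component. Atoms and singular parts are allowed.

The limits are described in the same language. We call $(H_\eta)_{\eta\in E}$ a \emph{tame family of limits} if $E$ is definable and the $H_\eta$ are distribution functions with non-degenerate margins of the form
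\begin{equation}\label{tamelim}
H_\eta(x)=\exp\Bigl\{-\int\1\{\psi(\eta,z)\not\le x\}\,\rho(\eta,z)\,dz\Bigr\},
\end{equation}
where $z$ ranges over a Euclidean space, and $\rho\ge0$ and $\psi\in[-\infty,\infty]^m$ are definable in $(\eta,z)$.

Given functions $K_1,\dots,K_N:\Theta\to(0,\infty)$, called \emph{critical sample sizes}, we write
\begin{equation}\label{Delta}
\Delta(\theta,k)=1+\min_{j\le N}\Bigl|\log\frac{k}{K_j(\theta)}\Bigr|.
\end{equation}

\begin{theorem}\label{thm1}
Consider a tame model in $\R^m$ with $d$ parameters.
\begin{enumerate}[(i)]
\item \underline{All limits.} There is a tame family of limits $(H_\eta)_{\eta\in E}$ with $\dim E\le d$ such that the limit laws of the model are exactly the laws of the types of the $H_\eta$.
\item \underline{Max-stable regimes.} There are finitely many definable functions $K_1,\dots,K_N$ such that a limit law $H$ is max-stable whenever \eqref{lim} holds with $\Delta(\theta_n,k_n)\to\infty$.
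\item \underline{Critical regimes.} There is a tame family of limits $(G_\eta)_{\eta\in E'}$ with $\dim E'\le d-1$, consisting of limit laws of the model, such that every limit law that is not max-stable is of the type of $G_\eta^{\,t}$ for some $\eta\in E'$ and $t>0$.
\item \underline{Regular sequences.} Every limit law is obtained with $k_n=n$ and with $\theta_n,s_n,c_n$ given by definable functions of $n$. If $k_n=n$, $\theta_n$ is a definable function of $n$, and \eqref{lim} holds for a limit law $H$ along a subsequence, then it holds along the whole sequence for suitable $s_n,c_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

The sets $E$ and $E'$ may be empty. Powers cannot be avoided in (iii), since replacing $k_n$ by $\lceil tk_n\rceil$ replaces $H$ by $H^t$. For $d=1$ the set $E'$ is finite. Discarding its max-stable members gives the following statement.

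\begin{corollary}\label{cor}
For every tame model with one parameter there are finitely many laws $G_1,\dots,G_J$, $J\ge0$, such that the limit laws that are not max-stable are exactly the laws $G_j^{\,t}(sx+c)$ with $j\le J$, $t>0$, $s\in(0,\infty)^m$ and $c\in\R^m$.
\end{corollary}

Both counts of parameters are sharp, and the class \eqref{tamelim} cannot be replaced by a smaller one.

\begin{proposition}\label{prop}
\begin{enumerate}[(i)]
\item For every $d\ge1$ there is a tame mixture model on the line with $d$ parameters for which the bounds $d$ and $d-1$ in Theorem~\ref{thm1} cannot be lowered.
\item Every member of a tame family of limits is a limit law of some tame model with one parameter.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Tameness cannot simply be dropped. For the geometric law $\P\{X>j\}=2^{-j}$ we have $d=0$, but $k_n=2^n$, $s_n=1$, $c_n=n$ give a discrete limit, which is not max-stable.

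\section{Tame models with continuous margins}\label{sec:cont}
Theorem~\ref{thm1} says nothing about sequences for which no normalisation gives a limit. The dependence structure can be controlled for all sequences at once. Suppose that the margins of $F(\cdot\,;\theta)$ are continuous, and let $C_\theta$ be its copula. The maximum of $k$ observations has the copula
\[
C_{\theta,k}(u)=C_\theta^{\,k}(u_1^{1/k},\dots,u_m^{1/k}).
\]
Denote by $\mathcal E$ the class of extreme-value copulas, that is, the copulas of max-stable laws.

\begin{theorem}\label{thm2}
\begin{enumerate}[(i)]
\item For every tame model with continuous margins there are a constant $C$ and definable functions $K_1,\dots,K_N$ such that, for all $\theta\in\Theta$ and all integers $k\ge1$,
\begin{equation}\label{rate}
\inf_{C^*\in\mathcal E}\ \sup_{u\in[0,1]^m}|C_{\theta,k}(u)-C^*(u)|\le\frac{C}{\Delta(\theta,k)}.
\end{equation}
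\item For the bivariate normal model with correlation $\theta\in(0,1)$, the right-hand side of \eqref{rate} cannot be replaced by a function of $\Delta$ that is $o(1/\Delta)$, for any finite collection of positive functions $K_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm2}.
\end{proof}

Thus, for every $\theta$, the block sizes at which all extreme-value copulas err by more than $\delta$ lie in $N$ intervals of logarithmic length at most $2C/\delta$. Only the positions of these intervals depend on $\theta$. By merging the two lists, one may use the same critical sizes in both theorems.

\section{Mixtures with heavy-tailed impurity}\label{sec:ex}
We compare Theorem~\ref{thm1} with the laws computed in \cite{PM}, taken in their right-continuous versions. Let $F_1(x)=1-e^{-\lambda x^\tau}$, and let $F_2$ be a Pareto law with index $\alpha$.
\begin{enumerate}
\item \textbf{Varying weight.} For $(1-\eps)F_1+\eps F_2$ we have $d=1$. The borderline condition $k_n\eps_n=c(\log k_n)^{\alpha/\tau}$ of \cite{PM} implies $k_n\sim cK(\eps_n)$, where
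\[
K(\eps)=\eps^{-1}\bigl(\log(1/\eps)\bigr)^{\alpha/\tau}.
\]
The discontinuous laws found there are, up to scale, the powers of the single law $G(x)=e^{-x^{-\alpha}}\1\{x\ge1\}$. By Corollary~\ref{cor}, finitely many laws suffice for any two fixed tame components, in any dimension.
\item \textbf{Varying weight and truncation.} If $F_2$ is truncated at a free level $M$, then $d=2$. The special laws I--III of \cite[Theorem 2]{PM} have the form
\[
\exp\{-(x^{-\alpha}-b^{-\alpha})_+\}\,\1\{x\ge a\},\qquad 0\le a<b\le\infty,
\]
and law IV is a point mass. Up to scale and power, these laws consist of one curve, indexed by $a/b\in(0,1)$, and the two cases $a=0$ and $b=\infty$. This matches the bound $d-1=1$.
\item \textbf{Further parameters.} Theorem~\ref{thm1} applies without new calculations when $\eps,M,\lambda,\tau,\alpha$ all vary. Both theorems apply to a normal vector with a Student impurity when the weight, the two correlation matrices and the number of degrees of freedom all vary.
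\end{enumerate}

\section{Conclusion}
For tame models the paper establishes three facts.
\begin{enumerate}
\item The finite phase diagrams of \cite{PM} are the rule. A limit law can fail to be max-stable only when the sample size is comparable with one of finitely many functions of the parameters.
\item With $d$ varying parameters, the limit laws have at most $d$ parameters up to type. Those that are not max-stable have at most $d-1$ up to type and power.
\item For continuous margins, extreme-value copulas approximate the dependence of the maxima uniformly over the model, at the rate $1/\Delta$, whose order is optimal.
\end{enumerate}
The proofs use compactness and give no numerical bounds on $N$, $J$ or $C$. Unbounded lattice laws, such as those in \cite{ACH,DEN}, are not covered.

\appendix
\section{Integrals of definable functions}\label{app:int}
The structure $\Rae$ is o-minimal \cite{DMM}. We freely use the basic theory in \cite{D98}: monotonicity, cell decomposition, definable choice, Hardt triviality and dimension theory. In particular, a definable function of one variable has one-sided limits in $[-\infty,\infty]$, a definable function is continuous almost everywhere, and a definable set is null if and only if its interior is empty. For a non-empty definable set $Y$ we have the frontier inequality
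\begin{equation}\label{frontier}
\dim(\overline Y\setminus Y)<\dim Y.
\end{equation}

The next lemma is auxiliary, and we prove it in full. Its core is asymptotic integration, modelled on Rosenlicht's work on Hardy fields of finite rank \cite{Ro}. Derivations of the kind used below, and their asymptotic integrals, are studied by Freni \cite{Fr}. For subanalytic integrands the integrals themselves are definable \cite{CLR,CM}.

\begin{lemma}\label{lem:int}
Let $f:\R^p\times\R^q\to[0,\infty)$ be definable. There is a definable $A:\R^p\to[0,\infty]$ with
\[
A(\theta)\le\int f(\theta,u)\,du\le2A(\theta).
\]
Moreover, there are definable maps $T(\theta,v)\in\R^q$ and $r(\theta,v)\in[1,2]$ such that, whenever $A(\theta)<\infty$,
\[
\int g(u)f(\theta,u)\,du=A(\theta)\int_{(0,1)^q}g(T(\theta,v))\,r(\theta,v)\,dv\qquad\text{for all Borel } g\ge0.
\]
\end{lemma}

We need two published facts about the reduct $\Ran$, which omits the unrestricted exponential. In an elementary extension of the reals, write $a\preceq b$ if $|a|\le C|b|$ for some real $C$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails.
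\begin{itemize}
\item[(F1)] Every definable function is given, on each of finitely many pieces, by a composition of $\exp$, $\log$ and $\Ran$-definable functions \cite[Section 4]{DMM}.
\item[(F2)] Let $\KK\subset\FF$ be elementary extensions of $\Ran$, with $\FF$ the $\Ran$-definable closure of $\KK$ and $l$ further elements. For any non-zero $f_0,\dots,f_l\in\FF$ there are $c\in\KK$ and integers $n_j$, not all zero, with $c\prod_jf_j^{n_j}\asymp1$. This is the valuation inequality \cite[Section 3]{DMM}, \cite[Section 5]{D97}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
\textbf{Step 1. A differential field.} Let $(\theta,x)$, with $x$ scalar, be a point in an elementary extension of $\Rae$. Let $\KK$ and $\LL$ be the definable closures of $\theta$ and of $(\theta,x)$. They are elementary substructures. Assume that $x\notin\KK$.

By o-minimality, if a closed interval of $\LL$ contains no point of $\KK$, then all its points satisfy the same formulas over $\KK$. Each element of $\LL$ is $G(\theta,x)$ with $G$ definable, and $G(\theta,x)'=\partial_xG(\theta,x)$ is a well-defined derivation that vanishes on $\KK$. If $y\in\LL\setminus\KK$, then by the exchange property every element of $\LL$ is $\varphi(y)$ for a $\KK$-definable function $\varphi$, and $\varphi(y)'=\dot\varphi(y)y'$. Applying this to $x$ shows that $y'\ne0$.

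Call $h\in\LL$ \emph{new} if $h\not\asymp c$ for all $c\in\KK$. We make two observations.

(a) \emph{If $h$ is new and $g\preceq1$, then $g'\prec h'/h$.} We may take $h>0$ and write $g=\varphi(h)$. If the claim fails, then $|\varphi(h)|\le C$ and $|h\dot\varphi(h)|\ge\delta$ for some reals $C,\delta>0$. For every real $t>1$ the interval $[h,th]$ misses $\KK$, so both inequalities hold throughout it. The mean value theorem for $\varphi\circ\exp$ gives $\delta\log t\le2C$, which is false for large $t$.

(b) \emph{If $y\notin\KK$ and $b'/y'\succ1$, then $|y-c|\le|b|/2$ for some $c\in\KK$.} Write $b=\varphi(y)$. If there is no such $c$, then on $[y-|b|/2,y+|b|/2]$ the functions $\varphi$ and $\dot\varphi$ have constant signs and $|\dot\varphi|>4$. Between $y$ and one of the endpoints, $|\varphi|$ then decreases by more than $2|b|$. This is impossible, since $|\varphi(y)|=|b|$.

\textbf{Step 2. Finite rank.} Fix a non-zero $f\in\LL$. By (F1), $f$ lies in the last field of a chain $\KK=\FF_0\subset\dots\subset\FF_l=\FF$, where $\FF_j$ is the $\Ran$-definable closure of $\FF_{j-1}$ and an element $t_j\notin\FF_{j-1}$. Here $t_1=x$, and each later $t_j$ is $\exp a$ or $\log a$ with $a\in\FF_{j-1}$.

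Each $\FF_j$ is closed under the derivation. Indeed, by induction $t_j'$, which is $1$, $t_ja'$ or $a'/a$, lies in $\FF_j$. Every element of $\FF_j$ is $\varphi(t_1,\dots,t_j)$ with $\varphi$ being $\Ran$-definable over $\KK$. Since the $t_i$ are independent over $\KK$ for the $\Ran$-definable closure, $\varphi$ is $C^1$ near $(t_1,\dots,t_j)$, and the chain rule applies.

\textbf{Step 3. There is $G\in\LL$ with $G'\asymp f$.} Suppose not. Then $f/y'$ is new for every $y\in\LL\setminus\KK$, because $f/y'\asymp c\in\KK$ would give $f\asymp(cy)'$. Hence we can define
\[
y_0=x,\qquad f_j=f/y_j',\qquad y_{j+1}=\log|f_j|,\qquad b_j=y_j'/y_{j+1}',
\]
with all $f_j$ new and all $y_j\notin\KK$. Then $f_{j+1}=f_jb_j=ff_j/f_j'$, so all $f_j$ lie in $\FF$. Also
\[
f_j'=f/b_j,\qquad f_{j+1}'=f\,(1+b_j'/y_j').
\]
If $b_j'/y_j'\succ1$, then (b) gives $c\in\KK$ with
\[
\bigl((y_j-c)f_j\bigr)'=f\,\bigl(1+(y_j-c)/b_j\bigr)\asymp f,
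\]
which was excluded. So $f_{j+1}'\preceq f$. Since $f_{j+1}'\asymp f$ is also excluded, $f_{j+1}'\prec f$, that is, $b_{j+1}\succ1$. We obtain
\[
y_1'\succ y_2'\succ y_3'\succ\cdots.
\]
By (F2), $g=c\prod_{j\le l}f_j^{n_j}\asymp1$ for some $c\in\KK$ and integers $n_j$ that are not all zero. If $i$ is the first index with $n_i\ne0$, then
\[
g'\asymp g'/g=\sum_jn_jy_{j+1}'\asymp y_{i+1}'=f_i'/f_i.
\]
This contradicts (a).

\textbf{Step 4. The case $q=1$.} We prove the lemma with any real $\gamma>1$ in place of $2$. For a definable $G$, let $D_G$ be the set of $(\theta,x)$ at which $\partial_xG$ exists and $\partial_xG\le f\le\gamma\,\partial_xG$. We claim that $\{f>0\}$ is covered by finitely many sets $D_G$ and finitely many graphs of definable functions of $\theta$.

Otherwise the compactness theorem gives a point $(\theta,x)$ in an elementary extension that has $f(\theta,x)>0$ and lies outside all these sets. In particular $x\notin\KK$. Step 3 gives $G$ with $G'\asymp f(\theta,x)$. After multiplying $G$ by a real constant, the ratio $f(\theta,x)/G'$ is infinitely close to $(1+\gamma)/2$. So the point lies in $D_G$, a contradiction.

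By cell decomposition, for each $\theta$ the set $\{x:f(\theta,x)>0\}$ is therefore, up to finitely many points, a disjoint union of boundedly many intervals $I_j(\theta)$, which depend definably on $\theta$ and may be empty. On $I_j(\theta)$ we have $\partial_xG_j\le f\le\gamma\,\partial_xG_j$, with $G_j$ definable and $C^1$ in $x$. Let $A_j(\theta)\in[0,\infty]$ be the increment of $G_j$ over $I_j(\theta)$, and put $A=\sum_jA_j$. These functions are definable, and $A\le\int f\le\gamma A$.

If $0<A<\infty$, cut $(0,1)$ into consecutive intervals of lengths $A_j/A$. A translate of $G_j/A$ maps $I_j$ increasingly onto the $j$th of them. There, let $T$ be its inverse and $r=(f/\partial_xG_j)\circ T$. At all remaining points put $T=0$ and $r=1$. The required identity is the change of variables formula.

\textbf{Step 5. Induction on $q$.} Write $u=(\tilde u,x)$, and let $A_1,T_1,r_1$ come from Step 4 with parameters $(\theta,\tilde u)$. The set of $\theta$ for which $\{\tilde u:A_1=\infty\}$ is not null is definable; put $A=\infty$ there. For the other $\theta$, apply the induction hypothesis to the function that equals $A_1$ where $A_1<\infty$ and is $0$ elsewhere. This gives $A,\tilde T,\tilde r$. Suppressing $\theta$, put
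\[
T(\tilde v,v_q)=\bigl(\tilde T(\tilde v),\,T_1(\tilde T(\tilde v),v_q)\bigr),\qquad r(\tilde v,v_q)=\tilde r(\tilde v)\,r_1(\tilde T(\tilde v),v_q).
\]
Fubini's theorem gives both assertions with $\gamma^q$ in place of $2$. Take $\gamma=2^{1/q}$.
\end{proof}

The critical sample sizes will come from the following consequence.

\begin{lemma}\label{lem:crit}
Let $g(\theta,\sigma)$, $\theta\in\Theta$, $\sigma\in\R$, be the integral over further variables of a non-negative definable function. Suppose that $g$ is bounded and $\sup_\theta\int_\R g(\theta,\sigma)\,d\sigma<\infty$. Then there are definable $K_1,\dots,K_N:\Theta\to(0,\infty)$ and a constant $C$ such that $g(\theta,\sigma)\le C/\Delta(\theta,e^\sigma)$ for all $\theta$ and $\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:int}, $A\le g\le2A$ with $A$ definable. There are definable points $\log K_1(\theta),\dots,\log K_N(\theta)$ such that $A(\theta,\cdot)$ is monotone on each component of their complement. If $\sigma$ is at distance $D$ from these points, then $A(\theta,\cdot)\ge A(\theta,\sigma)$ on $(\sigma-D,\sigma)$ or on $(\sigma,\sigma+D)$. Hence $D\,g(\theta,\sigma)\le2\int_\R g(\theta,\cdot)$. As $g$ is bounded, $(1+D)g$ is bounded.
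\end{proof}

Its hypothesis will be checked as follows. A bounded definable function $\chi(\sigma,y)$ has a bounded number of intervals of monotonicity in $\sigma$. Its total variation in $\sigma$ is thus at most a constant $V$, and
\begin{equation}\label{BV}
\int_\R|\chi(\sigma+h,y)-\chi(\sigma,y)|\,d\sigma\le V|h|\qquad\text{for all } y \text{ and } h.
\end{equation}

\section{Limits of definable families}\label{app:lim}
We use the following theorem \cite{D05,LS}.
\begin{itemize}
\item[(F3)] Given a definable family of non-empty compact subsets of a fixed box, the Hausdorff limits of sequences of its members again form a definable family.
\end{itemize}
The loss of one dimension at the boundary of a family also goes back to \cite{D05}. We derive from (F3) the version that we need.

\begin{lemma}\label{lem:lim}
Let $(h_a)_{a\in P}$ be a non-empty, uniformly bounded definable family of vector functions on an open cube, and let $\kappa:P\to[1,\infty)$ be definable. There is a definable family $(g_b)_{b\in Q}$ with $\dim Q<\dim P$ such that:
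\begin{enumerate}[(a)]
\item every sequence $a_n$ with $\kappa(a_n)\to\infty$ has a subsequence along which $h_{a_n}$ converges almost everywhere to some $g_b$;
\item every $g_b$ is the pointwise limit of $h_{a(t)}$, $t\to\infty$, along a definable path with $\kappa(a(t))\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_a$ be the closure of the graph of $h_a$. A compact set $B$ is a Hausdorff limit of sets $A_{a_n}$ with $\kappa(a_n)\to\infty$ if and only if
\begin{equation}\label{near}
\text{for every } t\ge1 \text{ there is } a\in P \text{ with } \kappa(a)>t \text{ and } d_H(A_a,B)<1/t.
\end{equation}
By (F3) and definable choice, these sets form a definable family $(B_b)_{b\in Q}$ without repetitions, and there is a definable witness $a(b,t)$ in \eqref{near}. Put $g_b(z)=\lim_{t\to\infty}h_{a(b,t)}(z)$. Then (b) holds.

Fix $b$, and let $t_j(z)$ be the infimum of those $t\ge1$ for which $|h_{a(b,t')}(z)-g_b(z)|\le1/j$ whenever $t'>t$. Each $t_j$ is finite and definable. So almost every $z$ is a continuity point of $g_b$ and of all the $t_j$. At such a point $h_{a(b,t)}(z')\to g_b(z)$ as $(z',t)\to(z,\infty)$, and hence the fibre of $B_b$ over $z$ is the single point $g_b(z)$. It follows that $A_{a_n}\to B_b$ implies $h_{a_n}\to g_b$ almost everywhere. The non-empty compact subsets of a box form a compact space, so (a) holds.

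Suppose that $e=\dim Q\ge0$. By Hardt triviality, $Q$ contains a definable homeomorphic copy of $[0,1]^e$ on which $b\mapsto B_b$ is continuous for $d_H$. Since this map is injective, there is $\delta>0$ such that $d_H(B_b,B_{b'})>2\delta$ whenever $b,b'\in[0,1]^e$ are at sup-distance at least $1/2$. Choose a finite $\delta$-net $(y_i)$ of the ambient box and put $\pi(B)=(\operatorname{dist}(y_i,B))_i$. If $\pi(B)=\pi(B')$, then $d_H(B,B')\le2\delta$. Thus the continuous definable map $b\mapsto\pi(B_b)$ on $[0,1]^e$ has fibres of diameter at most $1/2$. By Lebesgue's covering theorem, its image has dimension at least $e$.

All the points $(\pi(B_b),0)$ lie in $\overline Y\setminus Y$, where $Y=\{(\pi(A_a),1/\kappa(a)):a\in P\}$. Now \eqref{frontier} gives $e<\dim Y\le\dim P$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}
\textbf{Step 1. The rank as a latent coordinate.} Dividing $f$ by the function $A$ of Lemma~\ref{lem:int}, we may assume that $1\le Z(\theta)\le2$. Let $\xi$ be uniform on $(0,1)$ and independent of $U$. Put
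\[
R_i=\bigl(\P\{X_i>y\}+\xi\,\P\{X_i=y\}\bigr)\big|_{y=X_i},\qquad R=\min_{i\le m}R_i.
\]
Each $R_i$ is uniform on $(0,1)$, being the distributional transform of $-X_i$ \cite{Ru}. For every $y$,
\begin{equation}\label{rank}
\{X_i>y\}=\bigl\{R_i\le\P\{X_i>y\}\bigr\}\quad\text{almost surely},
\end{equation}
since the first event is contained in the second and has the same probability.

Apply Lemma~\ref{lem:int} to $f\,\1\{\phi_i>y\}$ and $f\,\1\{\phi_i=y\}$, with parameters $(\theta,y)$. This gives a definable function $\tilde R$ of $(\theta,U,\xi)$ with $R/2\le\tilde R\le2R$. Given $(U,\xi)$, let $W$ be uniform on $(\tilde R,2\tilde R)$. Then $W\le4R\le4$. The density of $(W,U,\xi)$ is $\tilde f/Z$, where
\[
\tilde f=f\,\tilde R^{-1}\,\1\{\tilde R<w<2\tilde R\}
\]
is definable. For every $w>0$,
\[
\int\tilde f\,du\,d\xi\le Z\cdot\frac2w\,\P\{R<2w\}\le8m.
\]
Now apply Lemma~\ref{lem:int} to $\tilde f$, with parameters $(\theta,w)$. Put $\rho=Ar$, and let $\psi$ be $\phi$ evaluated at the $u$-part of $T$. We obtain definable functions of $\theta$ and of $z=(w,v)\in\Omega=(0,\infty)\times(0,1)^{q+1}$ such that $0\le\rho\le16m$, $\rho=0$ for $w>4$, and
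\begin{equation}\label{rep}
Z(\theta)\,\P\{(W,X)\in B\}=\int_\Omega\1\{(w,\psi(\theta,z))\in B\}\,\rho(\theta,z)\,dz
\end{equation}
for all Borel sets $B$.

Large observations have small $W$, in the sense that
\begin{equation}\label{small}
\P\{X\not\le y,\ W\le4p\}\ge\min\bigl(\P\{X\not\le y\},\,p\bigr),\qquad y\in\R^m,\ p>0.
\end{equation}
Indeed, if $\P\{X_i>y_i\}\le p$ for all $i$, then $X\not\le y$ implies $R\le p$ by \eqref{rank}. Otherwise $\P\{X_i>y_i\}>p$ for some $i$. Then the event $\{R_i\le p\}$ has probability $p$ and is almost surely contained in the event on the left.

\medskip\noindent\textbf{Step 2. Passing to the limit.} For $a=(\theta,\kappa,s,c)$ with $\kappa>0$ define
\[
\rho_a(w,v)=\rho(\theta,w/\kappa,v),\qquad\psi_a(w,v)=\frac{\psi(\theta,w/\kappa,v)-c}{s}.
\]
By \eqref{rep},
\begin{equation}\label{La}
\Lambda_a(x):=\int_\Omega\1\{\psi_a\not\le x\}\,\rho_a\,dz=\kappa Z(\theta)\bigl(1-F(sx+c;\theta)\bigr).
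\end{equation}
Let $\Lambda_a^M(x)$ be the same integral over $\{w\le4M\}$. By \eqref{small} with $p=M/\kappa$,
\begin{equation}\label{trunc}
\Lambda_a^M(x)\ge\min(\Lambda_a(x),M).
\end{equation}

Suppose that $a_n=(\theta_n,\kappa_n,s_n,c_n)$, that $\kappa_n\to\infty$, and that $(\rho_{a_n},\psi_{a_n})\to(\rho_*,\psi_*)$ almost everywhere, where $\psi_*$ takes values in $[-\infty,\infty]^m$. Put $\Lambda_*(x)=\int\1\{\psi_*\not\le x\}\rho_*\,dz$. By monotone convergence, $\Lambda_*$ is right-continuous.

Let $x$ be such that all the sets $\{\psi_{*,i}=x_i\}$ are null. This excludes only countably many values of each coordinate. Fatou's lemma gives $\liminf\Lambda_{a_n}(x)\ge\Lambda_*(x)$. If $\Lambda_*(x)<M<\infty$, bounded convergence gives $\lim\Lambda^M_{a_n}(x)\le\Lambda_*(x)$, and \eqref{trunc} then gives $\limsup\Lambda_{a_n}(x)\le\Lambda_*(x)$. So $\Lambda_{a_n}(x)\to\Lambda_*(x)$ in $[0,\infty]$. By \eqref{La}, for all such $x$,
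\begin{equation}\label{conv}
\frac{k_n}{\kappa_nZ(\theta_n)}\to t\in(0,\infty)\quad\Longrightarrow\quad F^{k_n}(s_nx+c_n;\theta_n)\to e^{-t\Lambda_*(x)}.
\end{equation}
If \eqref{lim} holds for the same sequences, then $H=e^{-t\Lambda_*}$ everywhere, by right-continuity.

Taking $k_n=\lceil t\kappa_nZ(\theta_n)\rceil$ in \eqref{conv}, we see that $e^{-t\Lambda_*}$ always satisfies the rectangle inequalities. Put $\Lambda_{*,i}(y)=\int\1\{\psi_{*,i}>y\}\rho_*\,dz$, so that $\max_i\Lambda_{*,i}(x_i)\le\Lambda_*(x)\le\sum_i\Lambda_{*,i}(x_i)$. Hence $e^{-t\Lambda_*}$ is a distribution function with non-degenerate margins if and only if, for each $i$,
\begin{equation}\label{proper}
\lim_{y\to+\infty}\Lambda_{*,i}(y)=0,\qquad\lim_{y\to-\infty}\Lambda_{*,i}(y)=\infty,\qquad0<\Lambda_{*,i}(y)<\infty\ \text{ for some } y.
\end{equation}
In that case it is a limit law, by \eqref{conv}. Also, \eqref{proper} implies that for each $i$ there are reals $y_-<y<y_+$ such that
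\begin{equation}\label{two}
\{y_-<\psi_{*,i}\le y\}\ \text{ and }\ \{y<\psi_{*,i}\le y_+\}\ \text{ both have positive measure}.
\end{equation}

\medskip\noindent\textbf{Step 3. Counting parameters; item (i).} Let $S\subset\Theta\times[1,\infty)$ be definable, and put $P=S\times(0,\infty)^m\times\R^m$. Identify $\Omega$ with a cube through $w\mapsto w/(1+w)$, and apply Lemma~\ref{lem:lim} to $h_a=(\rho_a,\arctan\psi_a)$. We obtain a definable family of limits $(\rho_b,\psi_b)_{b\in Q}$ with
\[
\dim Q\le\dim S+2m-1.
\]
(If $S$ is empty, so is $Q$.) Let $\Lambda_b$ be the corresponding function $\Lambda_*$, and put $H_b=e^{-\Lambda_b}$. Let $Q_0$ be the set of $b$ that satisfy \eqref{proper}. These conditions are unchanged when $\Lambda_{b,i}$ is replaced by a function within a factor $2$ of it. So $Q_0$ is definable, by Lemma~\ref{lem:int}.

Call $b,b'\in Q_0$ equivalent if $(\rho_{b'},\psi_{b'})=(\rho_b,(\psi_b-c)/s)$ almost everywhere, for some $s>0$ and $c$. This is a definable equivalence relation, and equivalent points give laws of the same type.

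Fix $b\in Q_0$ and $(s,c)$. If $(\rho_b,\psi_b)$ is the limit along $(\theta_n,\kappa_n,s_n,c_n)$, then $(\rho_b,(\psi_b-c)/s)$ is the limit along $(\theta_n,\kappa_n,s_ns,c_n+s_nc)$. By Lemma~\ref{lem:lim}(a), it is represented by some $b'\in Q_0$. By \eqref{two}, different pairs $(s,c)$ require different points $b'$. Definable choice now shows that every equivalence class has dimension at least $2m$. Hence a definable set $E(S)\subset Q_0$ of representatives satisfies
\begin{equation}\label{count}
\dim E(S)\le\dim S-1.
\end{equation}

Take $S=\Theta\times[1,\infty)$ and $E=E(S)$, so that $\dim E\le d$. By Step 2, every $H_b$ with $b\in E$ is a limit law, and so is every law of its type. Conversely, let \eqref{lim} hold for a limit law $H$, and put $\kappa_n=k_n/Z(\theta_n)$. Along a subsequence, $(\rho_{a_n},\psi_{a_n})\to(\rho_b,\psi_b)$ almost everywhere for some $b\in Q$. By Step 2, $H=H_b$ and $b\in Q_0$. This proves (i).

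\medskip\noindent\textbf{Step 4. Critical sample sizes; item (ii).} For $\mathbf z=(z_1,z_2,z_3)\in\Omega^3$ and $a=(\theta,e^\sigma,s,c)$, let $\chi(\theta,\sigma,\mathbf z)$ be the vector with the components
\[
\rho_a(z_1)\qquad\text{and}\qquad\arctan\frac{\psi_{a,i}(z_3)-\psi_{a,i}(z_1)}{|\psi_{a,i}(z_2)-\psi_{a,i}(z_1)|},\quad i\le m,
\]
where a fraction with zero denominator is read as $0$. This vector is bounded and definable, and it does not depend on $(s,c)$. Put
\[
g(\theta,\sigma)=\int_0^1\int_{\Omega^3}|\chi(\theta,\sigma+h,\mathbf z)-\chi(\theta,\sigma,\mathbf z)|\,e^{-w_1-w_2-w_3}\,d\mathbf z\,dh.
\]
By \eqref{BV}, Lemma~\ref{lem:crit} applies to $g$. Let $K_1,\dots,K_N$ be the functions it provides.

Let \eqref{lim} hold for a limit law $H$, with $\Delta(\theta_n,k_n)\to\infty$. Choose $\kappa_n$, a subsequence and $b$ as at the end of Step 3. Since $|\log(k_n/\kappa_n)|\le\log2$, we have $g(\theta_n,\log\kappa_n)\to0$. Along a further subsequence, the integrand tends to zero for almost all $(h,\mathbf z)$.

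Replacing $\sigma$ by $\sigma+h$ composes $\rho_a$ and $\psi_a$ with the dilation $D_h(w,v)=(e^{-h}w,v)$. So, for almost every $h\in(0,1)$, the first component of $\chi$ gives
\begin{equation}\label{inv1}
\rho_b\circ D_h=\rho_b\quad\text{almost everywhere}.
\end{equation}
Let $J_i$ be the set of pairs $(z_1,z_2)$ at which $\psi_{b,i}$ takes two different finite values. It is definable and, by \eqref{two}, it is not null. Hence it has an interior point, and for all small $h$ the set
\[
J_{i,h}=\{(z_1,z_2)\in J_i:(D_hz_1,D_hz_2)\in J_i\}
\]
has positive measure. On $J_{i,h}$ we can pass to the limit in the fractions. For almost every small $h>0$ and almost all $\mathbf z\in J_{i,h}\times\Omega$ we get, as an equality in $[-\infty,\infty]$,
\[
\frac{\psi_{b,i}(D_hz_3)-\psi_{b,i}(D_hz_1)}{|\psi_{b,i}(D_hz_2)-\psi_{b,i}(D_hz_1)|}=\frac{\psi_{b,i}(z_3)-\psi_{b,i}(z_1)}{|\psi_{b,i}(z_2)-\psi_{b,i}(z_1)|}.
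\]
For each $i$, fix a pair $(z_1,z_2)$ for which this holds for almost all $z_3$. We obtain $\alpha_h\in(0,\infty)^m$ and $\beta_h\in\R^m$ with
\begin{equation}\label{inv2}
\psi_b\circ D_h=\alpha_h\psi_b+\beta_h\quad\text{almost everywhere}.
\end{equation}
A change of variables, together with \eqref{inv1} and \eqref{inv2}, gives
\[
e^h\Lambda_b(x)=\int_\Omega\1\{\psi_b(D_hz)\not\le x\}\,\rho_b(D_hz)\,dz=\Lambda_b\Bigl(\frac{x-\beta_h}{\alpha_h}\Bigr).
\]
The numbers $h$ for which $H^{e^h}$ is of the type of $H$ form a subgroup of $\R$. It contains a set of positive measure, so by Steinhaus' theorem it is $\R$. Thus $H$ is max-stable.

\medskip\noindent\textbf{Step 5. Item (iii).} Apply Step 3 to
\[
S'=\{(\theta,K_j(\theta)):\theta\in\Theta,\ j\le N,\ K_j(\theta)\ge1\},
\]
which has dimension at most $d$. Put $E'=E(S')$ and $G_b=H_b$ for $b\in E'$. These are limit laws, and $\dim E'\le d-1$ by \eqref{count}.

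Let \eqref{lim} hold for a limit law $H$ that is not max-stable. By (ii), there are an index $j$ and a subsequence along which
\[
\frac{k_n}{K_j(\theta_n)Z(\theta_n)}\to t\in(0,\infty).
\]
This time put $\kappa_n=K_j(\theta_n)$, which tends to infinity. Along a further subsequence, $(\rho_{a_n},\psi_{a_n})$ converges almost everywhere to a member $b$ of the family $Q$ constructed from $S'$. By Step 2, $H=H_b^{\,t}$ and $b\in Q_0$. Replacing $b$ by its representative in $E'$ proves (iii).

\medskip\noindent\textbf{Step 6. Item (iv).} Along any definable path $\theta(t)$, the functions $\rho(\theta(t),\cdot)$ converge pointwise as $t\to\infty$. By bounded convergence, $Z(\theta(t))=\int\rho(\theta(t),z)\,dz$ has a limit $Z_0\in[1,2]$.

By Step 3, every limit law is some $H_b$. Let $(\theta(t),\kappa(t),s(t),c(t))$ be the path given by Lemma~\ref{lem:lim}(b). The function $\kappa(t)$ is eventually continuous and strictly increasing, so we may reparametrise the path to have $\kappa(t)=t/Z_0$ for large $t$. Then \eqref{conv} with $k_n=n$ gives the first assertion.

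For the second assertion, let $\theta_n=\theta(n)$. By o-minimality, $\theta(t)\in\Theta$ for all real $t$ beyond some $t_0\ge2$. Apply Step 3 to $S=\{(\theta(t),t/Z_0):t\ge t_0\}$. By Lemma~\ref{lem:lim}(a) and Step 2, the subsequential limit $H$ equals $H_b$ for a member $b$ of the resulting family. The path given by Lemma~\ref{lem:lim}(b), reparametrised as above, has the form $(\theta(t),t/Z_0,s(t),c(t))$ with the prescribed function $\theta(t)$. Now \eqref{conv} gives convergence along all $n$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
(i) Consider the mixture of the point masses at $0,1,\dots,d$, with free weights $\theta_1,\dots,\theta_d$ at the points $1,\dots,d$. For any $a\in(0,\infty)^d$, the choice $\theta_n=a/n$, $k_n=n$ gives the limit law
\[
H_a(x)=\exp\Bigl\{-\sum_{j>x}a_j\Bigr\}\quad(x\ge0),\qquad H_a(x)=0\quad(x<0).
\]
It is not max-stable, because taking a power changes the mass of its lowest atom.

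Suppose that a tame family of limits $(H_\eta)_{\eta\in E}$ with $\dim E<d$ meets the type of every $H_a$. Let $\nu_\eta$ be the image of $\rho(\eta,z)\,dz$ under $\psi(\eta,\cdot)$. If $H_\eta$ is of the type of $H_a$, then the $d$ rightmost atoms of $\nu_\eta$ have the masses $a_1,\dots,a_d$. By Lemma~\ref{lem:int}, $\nu_\eta(\{y\})$ is within a factor $2$ of a definable function of $(\eta,y)$. So the positions of these atoms are definable in $\eta$, and their masses are within a factor $2$ of definable functions of $\eta$.

Taking logarithms, we find a definable $V\subset\R^d$ with $\dim V<d$ such that every point of $\R^d$ is within sup-distance $\log2$ of $V$. Then $Y=\{(tv,t):v\in V,\ t>0\}$ has dimension at most $d$, while $\overline Y\setminus Y$ contains $\R^d\times\{0\}$. This contradicts \eqref{frontier}. So the bound $d$ cannot be lowered. If item (iii) held with $\dim E'<d-1$, then the laws $G_\eta^{\,t}$, indexed by $E'\times(0,\infty)$, would form a family of the kind just excluded.

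\medskip\noindent(ii) Let $H$ be given by \eqref{tamelim} with functions $\rho(z)$ and $\psi(z)$. Since $H$ is a distribution function, $\int\rho=\infty$. For large real $\theta$ put
\[
f(\theta,z)=\rho(z)\,\1\{|z|\le\theta,\ \rho(z)\le\theta\},\qquad\phi_i(\theta,z)=\max\bigl(-\theta,\min(\theta,\psi_i(z))\bigr).
\]
This is a tame model with one parameter, and $Z(n)\to\infty$. By monotone convergence, $Z(n)(1-F(x;n))\to-\log H(x)$ for every $x$. Hence \eqref{lim} holds with $\theta_n=n$, $k_n=\lceil Z(n)\rceil$, $s_n=1$ and $c_n=0$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}
Below, $C$ denotes constants that depend only on the model, and $|x|=\max_i|x_i|$.

\medskip\noindent\textbf{Step 1. Standardising the margins.} Let $\bar F_i(y)=\P\{X_i>y\}$. As in Appendix~\ref{app:thm1}, there are definable functions $A_i(\theta,y)$ with $\bar F_i/2\le A_i\le2\bar F_i$. Put
\[
T_i(\theta,y)=\frac{2+\arctan y}{\inf_{y'\le y}A_i(\theta,y')}
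\]
where $\bar F_i(y)>0$, and $T_i=0$ elsewhere. This function is definable. On $\{\bar F_i>0\}$ it is strictly increasing in $y$, and $1/8\le T_i\bar F_i\le8$.

The vector $Y=(T_i(\theta,X_i))_{i\le m}$ therefore follows a tame model with continuous margins. It has the same copula as $X$ and the same ranks $R_i=\bar F_i(X_i)$, and $1/8\le R_iY_i\le8$ almost surely. Take the representation \eqref{rep} for $Y$. Since $W\le4R_i$, we have $0\le WY_i\le32$. So the bounded definable functions
\[
\omega_i(w,v)=\min\bigl(32,\,w\,\psi_i(\theta,w,v)\bigr)\ge0
\]
agree with $w\psi_i$ almost everywhere for the measure $\rho\,dz$. From now on we suppress $\theta$.

For $x\in[0,\infty)^m$, formula \eqref{rep} gives
\begin{align*}
L(x)&:=kZ\,\P\{x_iY_i>k\text{ for some } i\}\\
&\phantom{:}=\int_\Omega\1\bigl\{\max_ix_i\omega_i(w/k,v)>w\bigr\}\,\rho(w/k,v)\,dw\,dv.
\end{align*}
Since $Y_i\ge1/(8R_i)$,
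\begin{equation}\label{lower}
L(x)\ge\min(|x|/8,\,k).
\end{equation}
Freezing the first argument of $\omega_i$ and $\rho$ at $1/k$ gives the homogeneous function
\begin{align*}
L^*(x)&=\int_\Omega\1\bigl\{\max_ix_i\omega_i(1/k,v)>w\bigr\}\,\rho(1/k,v)\,dw\,dv\\
&=\int\max_i\bigl(x_i\omega_i(1/k,v)\bigr)\,\rho(1/k,v)\,dv.
\end{align*}

\medskip\noindent\textbf{Step 2. Comparison of $L$ and $L^*$.} Let $\zeta_\sigma(v)=(\rho,\omega_1,\dots,\omega_m)(e^{-\sigma},v)$, and let $\|\cdot\|$ be the $L^1$ norm in $v$. Put
\begin{align*}
e_i(\sigma)&=\int_0^{32}\!\!\int\bigl|\1\{\omega_i(we^{-\sigma},v)>w\}-\1\{\omega_i(e^{-\sigma},v)>w\}\bigr|\,dv\,dw,\\
g(\sigma)&=\int_0^1\|\zeta_{\sigma+h}-\zeta_\sigma\|\,dh+\sum_ie_i(\sigma).
\end{align*}
Apply \eqref{BV} to $\1\{\omega_i(e^{-\sigma},v)>w\}$ with $h=-\log w$. This gives $\int e_i\,d\sigma\le V\int_0^{32}|\log w|\,dw$. Applying \eqref{BV} also to $\zeta$, we see that $g$ satisfies the assumptions of Lemma~\ref{lem:crit}. Take the functions $K_j$ from that lemma and add the constant $1$ to their list. Then $\Delta:=\Delta(\theta,k)\le1+\log k\le k$.

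Since $\Delta\le\Delta(\theta,e^\sigma)(1+|\sigma-\log k|)$, we have
\begin{equation}\label{g1}
g(\sigma)\le C(1+|\sigma-\log k|)/\Delta.
\end{equation}
For $0\le h\le1/2$, compare both $\zeta_\sigma$ and $\zeta_{\sigma+h}$ with $\zeta_{\sigma'}$ and average over $\sigma'\in[\sigma+1/2,\sigma+1]$. This gives $\|\zeta_{\sigma+h}-\zeta_\sigma\|\le2g(\sigma)+2g(\sigma+h)$. Summing over steps of length at most $1/2$, we get
\begin{equation}\label{g2}
\|\zeta_\sigma-\zeta_{\log k}\|\le C(1+|\sigma-\log k|)^2/\Delta.
\end{equation}

To pass from $L$ to $L^*$, first freeze $\rho$, and then freeze the $\omega_i$ one at a time. In the term for $\omega_i$, substitute $w=x_iw'$ and put $\sigma_i=\log(k/x_i)$. Inserting the indicator $\1\{\omega_i(e^{-\sigma_i},v)>w'\}$, we find
\[
|L(x)-L^*(x)|\le\int_0^{32|x|}\|\zeta_{\log(k/w)}-\zeta_{\log k}\|\,dw+16m\sum_{i:\,x_i>0}x_i\bigl(e_i(\sigma_i)+\|\zeta_{\sigma_i}-\zeta_{\log k}\|\bigr).
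\]
By \eqref{g1} and \eqref{g2},
\begin{equation}\label{LL}
|L(x)-L^*(x)|\le C(1+|x|^2)/\Delta.
\end{equation}

\medskip\noindent\textbf{Step 3. Item (i).} We may assume that $\Delta$ exceeds a large constant, since otherwise \eqref{rate} is trivial. Then \eqref{lower} and \eqref{LL} show that $L^*\ge1/16$ at each coordinate unit vector. Hence $L^*(x)\ge|x|/16$. The function
\[
G(y)=\exp\{-L^*(1/y)/Z\},\qquad y\in(0,\infty)^m,
\]
is a max-stable distribution function with Fr\'echet margins, written in de Haan's spectral form \cite{dH}.

Let $G_k$ be the distribution function of the maximum of $k$ independent copies of $Y/k$. Then $G_k(1/x)=(1-L(x)/(kZ))^k$, which differs from $e^{-L(x)/Z}$ by at most $1/k$. If $|x|\le8k$, then
\[
|e^{-L(x)/Z}-e^{-L^*(x)/Z}|\le e^{-|x|/32}\,|L(x)-L^*(x)|\le C/\Delta.
\]
If $|x|>8k$, both exponentials are at most $e^{-k/4}\le4/k$. Since $\Delta\le k$, we obtain $\sup|G_k-G|\le C/\Delta$.

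Both laws have continuous margins, and copulas are $1$-Lipschitz in each variable. So their copulas differ by at most $(m+1)\sup|G_k-G|$. The copula of $G_k$ is $C_{\theta,k}$, and that of $G$ belongs to $\mathcal E$. This proves \eqref{rate}.

\medskip\noindent\textbf{Step 4. Item (ii).} We have $C_{\theta,2k}(u)=C_{\theta,k}(u^{1/2})^2$, and $C^*(u)=C^*(u^{1/2})^2$ for $C^*\in\mathcal E$. Therefore
\begin{equation}\label{double}
\sup|C_{\theta,2k}-C_{\theta,k}|\le3\inf_{C^*\in\mathcal E}\sup|C_{\theta,k}-C^*|.
\end{equation}
By the theorem of H\"usler and Reiss \cite{HR}, if $k\to\infty$ and $(1-\theta)\log k\to\lambda^2\in(0,\infty)$, then $C_{\theta,k}$ converges to a copula $C^{(\lambda)}$, and these copulas are different for different $\lambda>0$.

Suppose that \eqref{rate} holds with $o(1/\Delta)$ on the right, for some $K_1,\dots,K_N$. Put $\theta_n=1-1/n$. One of the $N+1$ intervals $((3i+1)n,(3i+4)n)$, $0\le i\le N$, contains none of the points $\log_2K_j(\theta_n)$. Pass to a subsequence along which $i$ is constant. For $(3i+2)n\le l\le(3i+3)n$ we have $\Delta(\theta_n,2^l)\ge n\log2$. Summing $n$ inequalities \eqref{double}, we find that the copulas $C_{\theta_n,k}$ for $k=2^{(3i+2)n}$ and for $k=2^{(3i+3)n}$ differ by $n\cdot o(1/n)\to0$. But they converge to $C^{(\lambda)}$ with $\lambda^2=(3i+2)\log2$ and $\lambda^2=(3i+3)\log2$ respectively. This is a contradiction. \qed

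\end{document}
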